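\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RA}{R_{\mathrm A}}
\newcommand{\RS}{R_{\mathrm S}}
\allowdisplaybreaks

\begin{document}

\title{State Allocation and Redundancy Limits of Asymmetric Encoding-Decoding Schemes for Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymmetric encoding-decoding scheme (AEDS) of Yamamoto and Iwata and its state-divided form (sAEDS) generalize the tANS. Their bounds for an sAEDS that gives $N_s$ of its $N$ states to symbol $s$ contain the relative entropy between the source $p$ and $\{N_s/N\}$. This paper shows that this term is unnecessary and identifies what replaces it. For every i.i.d.\ source and every $\{N_s\}$, redundancy at most $(\lg e)(\Lambda/8+\max_s p(s)/N_s)$ is attainable, where $\Lambda=\sum_s p(s)/N_s^2$. If the log-probabilities are well spread modulo 1 down to the scale $\sqrt\Lambda$, the optimal redundancy is $\Theta(\Lambda)$, and hence an order-optimal allocation is proportional to $p(s)^{1/3}$ rather than $p(s)$. For the general AEDS with any fixed number $N$ of states, we find the exact optimum in two cases: in the limit of sources whose log-probabilities become equidistributed modulo 1, and for uniform sources whose size is within a factor $2N/(2N-1)$ of a power of 2. We also show that two states reduce the constant $0.08607$ in Gallager's redundancy bound to $0.02304$, and no further.
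\end{abstract}

\begin{IEEEkeywords}
AEDS, ANS, Huffman code, redundancy, large alphabets.
\end{IEEEkeywords}

\section{Introduction}
The redundancy of the Huffman code \cite{Huffman} need not vanish even if every symbol is rare. Gallager \cite{Gallager} bounded it by $p_{\max}+\sigma$, where $p_{\max}$ is the largest probability, and the constant $\sigma\approx0.08607$ cannot be reduced. Duda's tANS (tabled asymmetric numeral systems) \cite{Duda13} does better by carrying one of $N$ states from symbol to symbol. It gives $N_s$ states to symbol $s$, and $q(s)=N_s/N$ acts as its model of the source $p$. Accordingly, $\{N_s\}$ is chosen to make the relative entropy $D(p\|q)$ small \cite{Szewczyk}. For $M$ symbols, Duda's heuristics suggest a redundancy of order $(M/N)^2$, Kosolobov \cite{Kosolobov} proved the bound $D(p\|q)+O(M/N)$, and tables of optimal discrepancy were built in \cite{SDB}. Tables can also be adapted to $p$ by sorting \cite{DY,Duda21}, which in experiments can bring the redundancy below $D(p\|q)$ \cite{Duda21}.

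Yamamoto and Iwata \cite{YI} recently generalized the tANS to the AEDS, and introduced the sAEDS as an intermediate class. They gave AEDSs with 2 and 5 states that beat the Huffman code when its first bit is sufficiently biased, and applied them to uniform sources. They also bounded the redundancy of the sAEDS by $D(p\|q)$ plus correction terms. These bounds hold for the tANS as well, so they do not reveal what the larger class gains. No lower bounds were given, and the optimal AEDS for a given $N$ was left open.

In this paper, we examine how far these results can be improved for large alphabets. We find that in an sAEDS, $N_s$ does not have to represent the probability of $s$. It only sets the precision with which $s$ is coded, at a cost of order $p(s)/N_s^2$. The difference can be large. For the Zipf source with exponent 2 and $2M\le N\le4M$, an sAEDS attains redundancy $O(1/M)$, whereas $D(p\|q)$ and the redundancy of every tANS with the usual order-preserving table are at least $1/16-o(1)$.

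Section II describes the schemes in terms of forests. Section III extends Gallager's bound to the sAEDS with an arbitrary allocation $\{N_s\}$. Section IV gives a lower bound, which is tight up to a constant factor for sources whose log-probabilities are sufficiently well spread modulo 1, and derives the cube-root allocation for such sources. Section V determines the optimal $N$-state AEDS for asymptotically equidistributed sources and for uniform sources of size near a power of 2, as well as the two-state analogue of Gallager's constant. The proofs of the theorems and lemmas are collected in the Appendix.

Throughout, $\lg$ is the binary logarithm, $H$ is the entropy in bits, and $\|a\|$ is the distance from $a$ to the nearest integer.

\section{AEDS and sAEDS Represented by Forests}
\subsection{Definitions}
Let $p$ be an i.i.d.\ source with positive probabilities on an alphabet $\mathcal S$ of finite size $M\ge2$. An \emph{AEDS} \cite{YI} has a finite set $\mathcal X$ of states. In state $\hat x$, the encoder reads $s$, outputs a binary word $E_{\hat x}(s)$, which may be empty, and moves to state $F^-_{\hat x}(s)$. For each $x$, the words of the pairs $(\hat x,s)$ leading to $x$ must be distinct and prefix-free. The data are encoded backward, so that the decoder can undo these steps in forward order. The average code length is
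\begin{align}
L=\sum_{\hat x\in\mathcal X}\sum_{s\in\mathcal S}Q(\hat x)p(s)\,l(E_{\hat x}(s)),\label{eq-L}
\end{align}
where $l$ denotes length and $Q$ is a stationary distribution of the states. The redundancy is $L-H(p)$. An \emph{sAEDS} is an AEDS in which the sets $\mathcal X_s=\{F^-_{\hat x}(s)\mid\hat x\in\mathcal X\}$, $s\in\mathcal S$, partition $\mathcal X$.

Every stationary distribution is a mixture of those of the closed classes, and each closed class is itself a scheme of the same kind. Hence we may use any stationary distribution in constructions, and assume irreducibility in lower bounds. Unlike \cite{YI}, we do not exclude periodic chains, since \eqref{eq-L} is the limiting expected length per symbol for them too.

Let $\RA(p,N)$ be the infimum of the redundancy over AEDSs with at most $N$ states. For an \emph{allocation} $\bm N=\{N_s\}$ of positive integers, let $\RS(p,\bm N)$ be the infimum over sAEDSs with $|\mathcal X_s|\le N_s$ for all $s$. Its minimum subject to $\sum_sN_s\le N$ is denoted by $\RS(p,N)$.

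\subsection{Forests}
A \emph{forest} on a probability vector $w=(w_i)$ is a collection of binary code trees whose leaves are the indices $i$. Let leaf $i$ have depth $l_i$ in tree $x(i)$. The root vector $Q$, the cost $\ell$, and the redundancy $r$ of the forest are
\begin{align}
Q(x)=\sum_{i:x(i)=x}w_i,\qquad \ell=\sum_iw_il_i,\qquad r=\ell+H(Q)-H(w).
\end{align}
The two schemes can now be restated as follows.
\begin{itemize}
\item An AEDS with stationary distribution $Q$ is a forest on the product vector $w=p\otimes Q$ whose root vector is again $Q$. It has $L=\ell$ and $L-H(p)=r$.
\item In an sAEDS, write the states as $(s,j)$ and their stationary probabilities as $w(s,j)=p(s)Q_s(j)$. The scheme consists of one forest on $w$ for each $s$, with root vector $Q_s$. If this forest has cost $\ell_s$ and redundancy $r_s$, then, since $H(w)=H(p)+\sum_sp(s)H(Q_s)$,
\begin{align}
L=\sum_sp(s)\ell_s,\qquad L-H(p)=\sum_sp(s)r_s.\label{eq-rs}
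\end{align}
\end{itemize}

\section{Upper Bounds Without Relative Entropy}
We use the sets of floating-point numbers
\begin{align}
\Gamma_n=\{j2^k\mid j,k\in\mathbb Z,\ n\le j<2n\}.
\end{align}
Since $\Gamma_n$ contains $1,2,\dots,2n$, we have $\Gamma_m\subset\Gamma_n$ for $m\le n$. Define
\begin{align}
b(u)=(u-1)\lg e-\lg u\ge0,\qquad \varphi_n(z)=\min_{y\in\Gamma_n}b(y/z).
\end{align}
The function $\varphi_n$ is continuous and satisfies $\varphi_n(2z)=\varphi_n(z)$. On $[j,j+1]$, $n\le j<2n$, the minimizer changes from $j$ to $j+1$ at $z_j=1/\ln(1+1/j)$. The peak value $b(j/z_j)$ equals the largest gap between $\lg$ and its chord on $[j,j+1]$, and it decreases with $j$. Therefore
\begin{align}
\sigma(n):=\max_z\varphi_n(z)=b\bigl(n\ln(1+1/n)\bigr)\le\frac{\lg e}{8n^2}.\label{eq-sigma}
\end{align}
In particular, $\sigma(1)$ is Gallager's constant $\sigma$.

For an allocation $\bm N$ and $A>0$, let
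\begin{align}
G(A)=\min\Bigl\{\sum_sp(s)\lg\frac{Ap(s)}{y_s}\Bigm|y_s\in\Gamma_{N_s},\ \sum_sy_s\le A\Bigr\}.
\end{align}
This is the loss of splitting a range $A$ as in finite-precision arithmetic coding, except that each symbol has its own precision. The first lemma reduces code design to this rounding problem, and the second bounds the rounding loss.

\begin{lemma}\label{lm-reduce}
For $N=\sum_sN_s$, we have $\RS(p,\bm N)\le\max_{A\in\Gamma_N}G(A)$. If $N_s=n$ for all $s$, the same bound holds for $\RA(p,n)$.
\end{lemma}

\begin{lemma}\label{lm-round}
Let $\mathcal B\subset\mathcal S$ have probability $P>0$, and let $a>0$. There are $y_s\in\Gamma_{N_s}$, $s\in\mathcal B$, such that $\sum_{s\in\mathcal B}y_s\le aP$ and
\begin{align}
\sum_{s\in\mathcal B}p(s)\lg\frac{ap(s)}{y_s}\le\max_{c>0}\sum_{s\in\mathcal B}p(s)\varphi_{N_s}(cp(s))+\max_{s\in\mathcal B}p(s)\lg\Bigl(1+\frac1{N_s}\Bigr).
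\end{align}
\end{lemma}

\begin{theorem}\label{th-upper}
For every source and every allocation, with $N=\sum_sN_s$ and $q(s)=N_s/N$,
\begin{align}
\RS(p,\bm N)&\le\sum_sp(s)\sigma(N_s)+\max_sp(s)\lg\Bigl(1+\frac1{N_s}\Bigr),\label{eq-up1}\\
\RS(p,\bm N)&\le\sum_sp(s)\sigma(N_s)+D(p\|q).\label{eq-up2}
\end{align}
If $N_s=n$ for all $s$, then \eqref{eq-up1} also bounds $\RA(p,n)$.
\end{theorem}
See Appendix~\ref{app-upper} for the proofs of the two lemmas and the theorem.

For $N_s\equiv1$, \eqref{eq-up1} is exactly Gallager's bound. Bound \eqref{eq-up2} is included for comparison with \cite[Theorem 4]{YI}, which gives $\sigma+D(p\|q)$ when every $N/N_s$ is an integer.

In the rest of the paper, we write
\begin{align}
\Lambda=\sum_s\frac{p(s)}{N_s^2},\qquad Z=\sum_sp(s)^{1/3}.
\end{align}
Note that $Z^3=4^{H_{1/3}(p)}$, where $H_{1/3}$ is the R\'enyi entropy of order $1/3$.

\begin{corollary}\label{co-all}
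For every source and every $N>M$,
\begin{align}
\RS(p,N)\le(\lg e)\Bigl(\frac{Z^3}{2(N-M)^2}+\frac2{N-M}\Bigr).
\end{align}
\end{corollary}
\begin{proof}
Take $N_s=\lceil(N-M)(p(s)+p(s)^{1/3}/Z)/2\rceil$. Then $\sum_sN_s\le N$, $\Lambda\le4Z^3/(N-M)^2$, and $p(s)/N_s\le2/(N-M)$. Now apply \eqref{eq-sigma} and \eqref{eq-up1}.
\end{proof}

\begin{remark}
All forests of the sAEDS in Lemma~\ref{lm-reduce} come from a single Huffman tree with $N$ leaves. The forest of $s$ is obtained by undoing the last $N_s-1$ merges. Hence the scheme can be stored in $O(N)$ words, like a tANS table.
\end{remark}

\section{Cube-Root Law for the sAEDS}
\subsection{Lower bound}
We call $\lg p(s)\bmod1$ the \emph{phase} of $s$. The error of the best $n$-point quantizer of the phase is
\begin{align}
V_n(p)=\min_{a_1,\dots,a_n}\sum_sp(s)\min_i\|\lg p(s)-a_i\|^2.
\end{align}

\begin{theorem}\label{th-lower}
For every source and every allocation,
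\begin{align}
\RS(p,\bm N)\ge\frac1{16}\sum_sp(s)V_{N_s}(p).
\end{align}
\end{theorem}
The proof, in Appendix~\ref{app-lower}, follows two consecutive steps of the encoder. This is needed because $Q_s$ depends on $s$ and could be chosen to cancel the phase of $s$ in one step.

\subsection{Spread sources}
A dyadic source has zero redundancy for every allocation, so a lower bound of order $\Lambda$ requires an assumption. For $\theta>0$ and a positive integer $K$, we say that $p$ is \emph{$(\theta,K)$-spread} if $V_n(p)\ge\theta/n^2$ for $1\le n\le K$. Necessarily $\theta\le1/4$. The same assumption also removes the last term of \eqref{eq-up1}.

\begin{theorem}\label{th-order}
If $p$ is $(\theta,K)$-spread, then every allocation with $\Lambda\ge2/K^2$ satisfies
\begin{align}
\frac{\theta}{32}\Lambda\le\RS(p,\bm N)\le\frac4\theta\Lambda.
\end{align}
\end{theorem}
Appendix~\ref{app-order} contains the proof.

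\begin{corollary}[Cube-root law]\label{co-cube}
If $p$ is $(\theta,K)$-spread, $N\ge2M$, and $Z^3/N^2\ge2/K^2$, then
\begin{align}
\frac\theta{32}\frac{Z^3}{N^2}\le\RS(p,N)\le\frac{16}\theta\frac{Z^3}{N^2}.
\end{align}
The upper bound is achieved with $N_s=\lceil Np(s)^{1/3}/(2Z)\rceil$.
\end{corollary}
\begin{proof}
H\"older's inequality gives $Z\le\Lambda^{1/3}N^{2/3}$ for every allocation of at most $N$ states. The stated allocation uses at most $N/2+M\le N$ states and has $\Lambda\le4Z^3/N^2$. Apply Theorem~\ref{th-order}.
\end{proof}
This last optimization is the one behind the Panter--Dite formula of scalar quantization \cite{PD}.

\begin{remark}
Every source $p$ with $p_{\max}\le1/4$ is, symbol by symbol, within a factor 2 of a $(1/256,\lfloor1/(4p_{\max})\rfloor)$-spread source $p'$. To see this, order the symbols, multiply $p(s)$ by the factor in $[1,2)$ that makes its phase $\sum_{s'\le s}p(s')$, and normalize. For $n\le1/(4p_{\max})$, any $n$ arcs of length $1/(4n)$ contain the new phases of symbols of total $p$-probability at most $1/4+np_{\max}\le1/2$. The other symbols have $p'$-probability at least $1/4$ and lie at distance at least $1/(8n)$ from the centers of the arcs.
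\end{remark}

\subsection{Comparison with tANS}
Let $N$ be a power of 2. The tANS is the sAEDS with $\mathcal X=\{N,\dots,2N-1\}$ that encodes $s$ in state $x$ as follows. It outputs the $k=\lfloor\lg(x/N_s)\rfloor$ lowest bits of $x$ and moves to $C[s,\lfloor x/2^k\rfloor]$, where $C[s,\cdot]$ is a bijection from $\{N_s,\dots,2N_s-1\}$ to $\mathcal X_s$. We call it \emph{order-preserving} if each $C[s,\cdot]$ is increasing. This is the usual definition \cite{Duda13,Kosolobov,SDB}, although \cite{YI} allows any bijection.

\begin{theorem}\label{th-tans}
For every order-preserving tANS with $N$ states, both $L-H(p)$ and $D(p\|q)$ are at least
\begin{align}
\frac1{4N}\bigl|\{s\mid N_s\ge8Np(s)\}\bigr|.\label{eq-tans}
\end{align}
If moreover $p$ is $(\theta,K)$-spread and $T:=\sum_s\min\{1/N,1/(N^2p(s))\}\ge128/K^2$, then $L-H(p)\ge\theta T/2050$.
\end{theorem}

The Zipf source with exponent $\alpha$ has $p(i)\propto i^{-\alpha}$ for $1\le i\le M$.
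\begin{lemma}\label{lm-zipf}
For fixed $0<\delta<1$ and all large $M$, the Zipf source with exponent 1 is $(\delta/1024,\lfloor M^{1-\delta}\rfloor)$-spread.
\end{lemma}
Both statements are proved in Appendix~\ref{app-tans}.

For $\alpha=1$ we have $Z^3\sim27M^2/(8\ln M)$. Fix $0<\epsilon<1$, let $2M\le N\le M^{2-\epsilon}$, and take $\delta=\epsilon/2$. As $M\to\infty$, Corollary~\ref{co-cube} gives
\begin{align}
\RS(p,N)=\Theta\Bigl(\frac{M^2}{N^2\ln M}\Bigr),
\end{align}
whereas every order-preserving tANS has redundancy $\Omega(\min\{M/N,\,M^2\ln M/N^2\})$.

For $\alpha=2$ and $2M\le N\le4M$, no spread assumption is needed. Since $Z^3\le27M$, Corollary~\ref{co-all} gives $\RS(p,N)\le23/M$. On the other hand, all but $O(\sqrt M)$ symbols have $8Np(s)\le1$, so \eqref{eq-tans} is at least $1/16-o(1)$ for every allocation.

\section{Optimal AEDS with $N$ States}
A general AEDS may have far fewer states than symbols. In this section, we fix $N$ and compare with all AEDSs that have at most $N$ states. A central role is played by
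\begin{align}
Q^*_N(j)=\lg\frac{j+1}j,\qquad N\le j<2N,
\end{align}
which is known as the ideal state distribution of the tANS \cite{DY,YI}. Its relevance to every AEDS comes from the following extremal property, proved in Appendix~\ref{app-grid}. A \emph{dyadic grid of order $m$} is an increasing positive sequence $(Y_j)_{j\in\mathbb Z}$ such that $Y_{j+m}=2Y_j$ and every gap $d_j=Y_{j+1}-Y_j$ is an integer power of 2.

\begin{lemma}\label{lm-grid}
If $J$ is convex on $[0,\infty)$ and $J(0)=0$, then every dyadic grid of order $m\le N$ satisfies
\begin{align}
\sum_{j=1}^mJ\Bigl(\lg\frac{Y_{j+1}}{Y_j}\Bigr)\ge\sum_{j=N}^{2N-1}J(Q^*_N(j)).
\end{align}
\end{lemma}

\subsection{Equidistributed sources}
A sequence of sources $p_1,p_2,\dots$ is \emph{equidistributed} if the phase of a symbol drawn from $p_k$ converges in distribution to the uniform distribution on the circle. Weyl's criterion gives two examples. One is the Zipf source with exponent 1 as $M\to\infty$. The other is the sequence of $k$-th extensions of a source in which some $\lg(p(s)/p(s'))$ is irrational, with each block treated as one symbol.

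\begin{theorem}\label{th-equi}
For every equidistributed sequence and every fixed $N\ge1$,
\begin{align}
\lim_{k\to\infty}\RA(p_k,N)=\rho(N):=H(Q^*_N)-\lg N+\lg\lg e-\frac12.
\end{align}
\end{theorem}
The proof is in Appendix~\ref{app-exact}. Numerically, $\rho(1)\approx0.02877$, $\rho(2)\approx0.00784$, and $\rho(5)\approx0.00129$.

\begin{remark}
The case $N=1$ is the Huffman code, and no novelty is claimed for it. The value $\rho(1)$ is attained by the threshold rounding of \cite{DS}. For blocks of a binary source, the limit is stated in \cite{Szp} as $3/2-\lg e\approx0.0573$. That value is too large: the lengths $\lceil-\lg p_k(s)-0.47\rceil$ have Kraft sum tending to $2^{0.47}/(2\ln2)<1$ and redundancy tending to $0.03$.
\end{remark}

\subsection{Uniform sources}
Let $h_N^+=\sum_{j=N}^{2N-1}1/j$ and $h_N^-=\sum_{j=N+1}^{2N}1/j$.

\begin{theorem}\label{th-unif}
Let $p$ be uniform on $M$ symbols, let $k$ be an integer, and put $\tau=2^k/M$. Let $h=h_N^+$ if $\tau\ge1$, and $h=h_N^-$ if $\tau<1$. Every AEDS with at most $N$ states satisfies
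\begin{align}
L\ge k+\frac{1-\tau}h.\label{eq-unif}
\end{align}
If $\frac{2N-1}{2N}\le\tau\le\frac{2N}{2N-1}$, an explicit AEDS with at most $N$ states attains equality.
\end{theorem}
This is also proved in Appendix~\ref{app-exact}.

For $N=2$ and the range $64\le M\le128$ studied in \cite[Section III-D]{YI}, the theorem gives the optimum for all $M$ except $86,\dots,95$. At $M=96$ the optimum is $6.6$, so the Type-I AEDS of \cite{YI} is optimal there. At $M=80$ the optimum is $6+12/35\approx6.3429$, while the optimized Type-I AEDS of \cite{YI} has $6.3556$.

\subsection{Worst case when all symbols are rare}
The $N$-state counterpart of Gallager's constant is
\begin{align}
g_N=\lim_{\epsilon\to0}\ \sup\{\RA(p,N)\mid p_{\max}\le\epsilon\}.
\end{align}
By \eqref{eq-unif}, a uniform source with $\tau\ge1$ has redundancy at least $\lg\tau-(\tau-1)/h_N^+$. Letting $M\to\infty$ with $\tau\to h_N^+\lg e>1$, and using Theorem~\ref{th-upper}, we obtain
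\begin{align}
b\bigl((\ln2)/h_N^+\bigr)\le g_N\le\sigma(N).\label{eq-g}
\end{align}
The two sides coincide for $N=1$. For large $N$ they are about $0.094/N^2$ and $0.180/N^2$. For $N=2$, the left side is the true value, as shown in Appendix~\ref{app-two}.

\begin{theorem}\label{th-two}
We have $g_2=b(\frac65\ln2)\approx0.02304$, and every source satisfies $\RA(p,2)\le p_{\max}+g_2$.
\end{theorem}

\section{Concluding Remarks}
The relative entropy $D(p\|q)$ is not an intrinsic cost of dividing the states among the symbols. For spread sources, in the range of Corollary~\ref{co-cube}, the optimal sAEDS has redundancy of order $4^{H_{1/3}(p)}/N^2$. No such claim is made for a fixed source with $N\to\infty$, because a source can be $(\theta,K)$-spread only for $K<M$. For the general AEDS, the optimum asked for in \cite{YI} was found for equidistributed sources in the limit, and for uniform sources near powers of 2.

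The sharp constant in the cube-root law remains open, as does the question whether the lower bound in \eqref{eq-g} is exact for $N\ge3$. Also, Lemma~\ref{lm-reduce} uses a fixed-point theorem, and we have not bounded the time needed to construct its scheme.

\appendix
\subsection{Proofs of Lemmas \ref{lm-reduce} and \ref{lm-round} and Theorem \ref{th-upper}}\label{app-upper}
\emph{Lemma~\ref{lm-reduce}.} Rebuilding a table from its own stationary distribution is an idea of Dub\'e and Yokoo \cite{DY}. We use Huffman merges in place of their sorting. Given probability vectors $Q_s$ of length $N_s$, form $w(s,j)=p(s)Q_s(j)$. Merge the two smallest entries of $w$ repeatedly until $N_s$ entries remain, and let $Q'_s$ be the result in decreasing order. The map $(Q_s)\mapsto(Q'_s)$ is a continuous self-map of a product of simplices, so it has a fixed point by Brouwer's theorem. By Section II-B, the merges at a fixed point define an sAEDS. If $N_s\equiv n$, all the forests coincide, and this one forest defines an $n$-state AEDS with the same $L$.

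To evaluate $L$, we treat the Kraft sum as a budget, as in \cite{LH}, but allow negative lengths. For a probability vector $v$, put
\begin{align}
\Phi_v(A)=\inf\Bigl\{\sum_iv_il_i\Bigm|l_i\in\mathbb Z,\ \sum_i2^{-l_i}\le A\Bigr\}.
\end{align}
This is finite and nonincreasing in $A$, and $\Phi_v(2A)=\Phi_v(A)-1$.

Let $v_1\ge\dots\ge v_m$ with $m>n$, and let $v'$ be obtained by merging the last two entries. We claim that
\begin{align}
\Phi_{v'}(A)+v_{m-1}+v_m\le\Phi_v(A)\qquad\text{for }A\in\Gamma_n.\label{eq-merge}
\end{align}
By scaling, assume that $A$ is an integer less than $2n$. Take any feasible lengths. Sorting them so that $l_1\le\dots\le l_m$ does not raise the cost. Suppose that $l_m>l_{m-1}$. Then $l_m\ge1$, since otherwise the Kraft sum would be at least $2(m-1)+1>A$. Thus $A-\sum_{i<m}2^{-l_i}$ is a positive multiple of $2^{1-l_m}$, and $l_m$ can be lowered by 1. Repeating this, we reach $l_m=l_{m-1}$. Giving the merged entry the length $l_m-1$ proves \eqref{eq-merge}.

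Apply \eqref{eq-merge} with $n=N_s$ to every merge in the forest of $s$. For $A\in\Gamma_{N_s}$ and positive $y_t$ with $\sum_{t\in\mathcal S}y_t\le A$, we get
\begin{align}
\ell_s+\Phi_{Q_s}(A)\le\Phi_w(A)\le\sum_{t\in\mathcal S}p(t)\Phi_{Q_t}(y_t),\label{eq-key}
\end{align}
where the second inequality gives the budget $y_t$ to the states of $t$. Let $\xi_s$ be the maximum of $\Phi_{Q_s}(A)+\lg A$ over $\Gamma_{N_s}$. It is attained at some $A_s$, because this function is invariant under doubling. Use \eqref{eq-key} with $A=A_s$ and the minimizer $(y_t)$ of $G(A_s)$. Since $\Phi_{Q_t}(y_t)\le\xi_t-\lg y_t$,
\begin{align}
\ell_s+\xi_s\le\sum_tp(t)\xi_t+H(p)+G(A_s).
\end{align}
When this is averaged with weights $p(s)$, the terms $\xi_s$ cancel. Hence $L-H(p)\le\sum_sp(s)G(A_s)$, and $A_s\in\Gamma_{N_s}\subset\Gamma_N$.

\emph{Lemma~\ref{lm-round}.} All sums here are over $\mathcal B$. For $c>0$, let $y_s\in\Gamma_{N_s}$ minimize $b(y_s/(cp(s)))$. As $c$ increases, each $y_s$ moves through consecutive points of $\Gamma_{N_s}$, and $\sum_sy_s$ goes from 0 to $\infty$. Make these moves one at a time. We find vectors $y$ and $y'$ that differ by one move, such that $\sum_sy_s\le aP<\sum_sy'_s$ and $y'$ is a minimizer for some $c$. For this $c$,
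\begin{align}
\sum_sp(s)\varphi_{N_s}(cp(s))&=\Bigl(\frac{\sum_sy'_s}c-P\Bigr)\lg e+\sum_sp(s)\lg\frac{cp(s)}{y'_s}\nonumber\\
&\ge P\,b(a/c)+\sum_sp(s)\lg\frac{ap(s)}{y'_s}.
\end{align}
Here $b(a/c)\ge0$. Replacing $y'$ by $y$ raises the last sum by at most $p(s)\lg(1+1/N_s)$, where $s$ is the coordinate that moved.

\emph{Theorem~\ref{th-upper}.} Bound \eqref{eq-up1} and its AEDS version follow from the two lemmas with $\mathcal B=\mathcal S$ and $a=A$. For \eqref{eq-up2}, since $G(2A)=G(A)$, let $A$ be an integer in $[N,2N)$. The vector $(Aq(s))$ has the integer sum $A$. It is therefore the mean of a random vector $(y_s)$ with $y_s\in\{\lfloor Aq(s)\rfloor,\lceil Aq(s)\rceil\}$ and $\sum_sy_s=A$. Each $y_s$ lies in $[N_s,2N_s]$, hence in $\Gamma_{N_s}$. By the chord description of $\sigma(N_s)$, we have $\mathbb E\lg y_s\ge\lg(Aq(s))-\sigma(N_s)$. Thus $G(A)\le D(p\|q)+\sum_sp(s)\sigma(N_s)$.

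\subsection{Proof of Theorem \ref{th-lower}}\label{app-lower}
For a forest on a positive vector $w$, put $\varepsilon(i)=l_i+\lg w_i-\lg Q(x(i))$. Then $r=\sum_iw_i\varepsilon(i)$, and Kraft's inequality in each tree gives $\sum_iw_i2^{-\varepsilon(i)}\le1$. Hence
\begin{align}
r\ge\sum_iw_i\,b(2^{-\varepsilon(i)})\ge\frac14\sum_iw_i\|\varepsilon(i)\|^2.\label{eq-eps}
\end{align}
For the last step, $e^{-u}-1+u\ge u^2/2-u^3/6$ gives $b(2^{-\varepsilon})\ge\varepsilon^2/4$ when $|\varepsilon|\le1/2$, and $b(2^{-\varepsilon})$ increases as $\varepsilon$ moves away from 0.

Now take an irreducible sAEDS with redundancy $R$, and let $\varepsilon_s$ be the function $\varepsilon$ of the forest of $s$. Draw a state $\hat x\sim w$ and a symbol $t\sim p$ independently, and let $x=(t,j)=F^-_{\hat x}(t)$. By stationarity, $x\sim w$. Fix $s$ and let $(s,i)=F^-_x(s)$. Since $w(x)=p(t)Q_t(j)$ and depths are integers,
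\begin{align}
\varepsilon_t(\hat x)+\varepsilon_s(x)\equiv\lg p(t)-\bigl[\lg Q_s(i)-\lg w(\hat x)\bigr]\pmod1.
\end{align}
Given $\hat x$, the bracket takes at most $N_s$ values and $t$ still has distribution $p$. With \eqref{eq-rs} and \eqref{eq-eps}, this yields
\begin{align}
V_{N_s}(p)\le\mathbb E\|\varepsilon_t(\hat x)+\varepsilon_s(x)\|^2\le2\,\mathbb E\|\varepsilon_t(\hat x)\|^2+2\,\mathbb E\|\varepsilon_s(x)\|^2\le8R+8r_s.
\end{align}
Averaging over $s$ gives $\sum_sp(s)V_{N_s}(p)\le16R$.

\subsection{Proof of Theorem \ref{th-order}}\label{app-order}
The symbols with $N_s>K$ contribute less than $1/K^2$ to $\Lambda$. So Theorem~\ref{th-lower} gives, for every allocation,
\begin{align}
\RS(p,\bm N)\ge\frac\theta{16}\Bigl(\Lambda-\frac1{K^2}\Bigr),\label{eq-lowK}
\end{align}
and the lower bound follows.

For the upper bound, we first find a set of light symbols that can absorb the rounding errors of the others. Note that $K\ge2$, because $\Lambda\le1$. Consider the quantizer formed by $\lceil K/2\rceil$ equally spaced points and the phases of the $\lfloor K/2\rfloor$ most probable symbols. Every remaining symbol is within distance $1/K$ of a point. Since $V_K(p)\ge\theta/K^2$, the remaining symbols have total probability at least $\theta$, and each has $p(s)\le2/K\le\sqrt{2\Lambda}$. By Markov's inequality, the symbols with $1/N_s^2>2\Lambda/\theta$ have total probability at most $\theta/2$. Removing these leaves a set $\mathcal B$ of probability $P\ge\theta/2$ on which $p(s)/N_s\le2\Lambda/\sqrt\theta$.

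Let $A>0$. For $s\notin\mathcal B$, round $Ap(s)$ down to $y_s=Ap(s)(1-u_s)\in\Gamma_{N_s}$, where $0\le u_s\le1/(N_s+1)$. By the Cauchy--Schwarz inequality, $\delta=\sum_{s\notin\mathcal B}p(s)u_s$ satisfies $\delta^2\le\Lambda$. Since $-\ln(1-u)\le u+u^2$ on $[0,1/2]$,
\begin{align}
\sum_{s\notin\mathcal B}p(s)\ln\frac{Ap(s)}{y_s}\le\delta+\sum_{s\notin\mathcal B}\frac{p(s)}{N_s^2}.\label{eq-out}
\end{align}
On $\mathcal B$, use Lemma~\ref{lm-round} with $a=A(1+\delta/P)$, so that $\sum_{s\in\mathcal S}y_s\le A$. From \eqref{eq-sigma} and $P\ln(1+\delta/P)\ge\delta-\delta^2/(2P)$,
\begin{align}
\sum_{s\in\mathcal B}p(s)\ln\frac{Ap(s)}{y_s}\le-\delta+\frac\Lambda{2P}+\sum_{s\in\mathcal B}\frac{p(s)}{8N_s^2}+\frac{2\Lambda}{\sqrt\theta}.\label{eq-in}
\end{align}
Adding \eqref{eq-out} and \eqref{eq-in} and using $\theta\le1/4$, we obtain $G(A)\le(\lg e)(1+\theta^{-1/2})^2\Lambda\le4\Lambda/\theta$. Lemma~\ref{lm-reduce} completes the proof.

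\subsection{Proofs of Theorem \ref{th-tans} and Lemma \ref{lm-zipf}}\label{app-tans}
\emph{Theorem~\ref{th-tans}.} For integers $x\in[N,2N]$, put $\Psi(x)=\sum_{x'<x}Q(x')$, and extend $\Psi$ to $\Gamma_N$ by $\Psi(2x)=\Psi(x)+1$. With $\kappa_s=\lceil\lg(N/N_s)\rceil$, symbol $s$ costs $\kappa_s-1$ bits in the states below $2^{\kappa_s}N_s$ and $\kappa_s$ bits in the others. Hence
\begin{align}
L=\sum_sp(s)\bigl(\kappa_s-\Psi(2^{\kappa_s}N_s)\bigr)=-\sum_sp(s)\Psi(N_s).
\end{align}
Since $N$ is a power of 2, the states that are reduced to a given $y$ form one full block $[2^ky,2^k(y+1))$, which has probability $\Psi(y+1)-\Psi(y)$.

Choose an integer $x\in[N,2N)$ that maximizes $\Psi-\lg$ on $\Gamma_N$. Put $y_s=N_s+|\mathcal X_s\cap[N,x)|$, so that $\sum_sy_s=x$. Order preservation means that $C[s,y]<x$ exactly when $y<y_s$. Stationarity then gives $\Psi(x)=\sum_sp(s)(\Psi(y_s)-\Psi(N_s))$. Therefore
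\begin{align}
L=\sum_sp(s)\bigl(\Psi(x)-\Psi(y_s)\bigr)\ge\sum_sp(s)\lg\frac x{y_s}=H(p)+D(p\|q'),
\end{align}
where $q'(s)=y_s/x\ge q(s)/2$. Now $D(p\|q')=\sum_sp(s)b(q'(s)/p(s))$, and $b(u)\ge u/2$ for $u\ge4$. So each symbol with $N_s\ge8Np(s)$ contributes at least $q'(s)/2\ge1/(4N)$. The same argument applies to $q'=q$, which proves \eqref{eq-tans}.

Every other symbol has $1/(N^2p(s))\le64p(s)/N_s^2$. Writing $R=L-H(p)$ and using \eqref{eq-lowK}, we obtain
\begin{align}
T\le4R+64\Lambda\le\Bigl(4+\frac{1024}\theta\Bigr)R+\frac{64}{K^2}\le\frac{1025}\theta R+\frac T2.
\end{align}

\emph{Lemma~\ref{lm-zipf}.} Fix $n$ points on the circle and an integer $k$ with $4n\le2^k\le M/2$. The phases of the symbols $2^k\le i<2^{k+1}$ are at least $2^{-k-1}$ apart. Hence at most $2^k/4+n\le2^k/2$ of them lie within $1/(16n)$ of the $n$ points. The others have total probability at least $1/(4(1+\ln M))$. There are at least $\lg(M/n)-4$ such $k$, so
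\begin{align}
V_n(p)\ge\frac{\lg(M/n)-4}{1024(1+\ln M)n^2}.
\end{align}
For $n\le M^{1-\delta}$ and large $M$, this is at least $\delta/(1024n^2)$.

\subsection{Proof of Lemma \ref{lm-grid}}\label{app-grid}
Suppose that $d_j>d_{j+1}$, which requires $m\ge2$. Exchange these two gaps, and do the same in every period. The result is again a dyadic grid. The two new logarithmic widths have the same sum as the old ones, and both are smaller than the old width $\lg(1+d_j/Y_j)$. By convexity, the sum of $J$ does not increase.

The nonnegative quantity $\sum_i(\lg d_i-i/m)^2$, taken over any one period, falls by at least $2/m$ at each exchange. So after finitely many exchanges the gaps are nondecreasing. As the integers $\lg d_j$ rise by exactly 1 per period, some $m$ consecutive gaps $d_j,\dots,d_{j+m-1}$ then have a common value $d$. Thus $Y_j=Y_{j+m}-Y_j=md$, and the grid is $\Gamma_m$. Finally, $\Gamma_N$ refines $\Gamma_m$, and $J(u+u')\ge J(u)+J(u')$.

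\subsection{Proofs of Theorems \ref{th-equi} and \ref{th-unif}}\label{app-exact}
\emph{Preparation.} For a positive probability vector $v$, let $U_v(c)=\sum_iv_i\varphi_1(cv_i)$. This is the minimum, over integer powers of two $y_i$ with sum $Y$, of
\begin{align}
\Bigl(\frac Yc-1\Bigr)\lg e+\sum_iv_i\lg\frac{cv_i}{y_i}=b\Bigl(\frac Yc\Bigr)+\sum_iv_i\lg\frac{Yv_i}{y_i}.\label{eq-U}
\end{align}
Consider a forest on $w$ with root vector $Q$. Take the minimizer $(y_x)$ for $Q$, and use $y_i=y_{x(i)}2^{-l_i}$ for $w$. On the left of \eqref{eq-U}, the first term does not increase, by Kraft's inequality, and the second increases by exactly $r$. Hence
\begin{align}
r\ge U_w(c)-U_Q(c)\qquad\text{for all }c>0.\label{eq-forestU}
\end{align}

Let $Q$ have $m\le N$ entries. As $c$ increases, the optimal $y_x$ doubles from $d$ to $2d$ at $c=d(\lg e)/Q(x)$. Number these events by $j\in\mathbb Z$ in increasing order of $c$, breaking ties by a fixed order of the states. Let event $j$ occur at $c_j$ and change $Y$ from $Y_j$ to $Y_{j+1}=Y_j+d_j$. Every state doubles exactly once in any $m$ consecutive events. So $(Y_j)$ is a dyadic grid of order $m$, and
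\begin{align}
\sum_{j=1}^m\frac{d_j\lg e}{c_j}=\sum_xQ(x)=1.\label{eq-sum}
\end{align}
By the right side of \eqref{eq-U}, there are constants $\gamma_j$ such that
\begin{align}
U_Q(c)\le\gamma_j+b(Y_j/c)\quad\text{for all }c,\qquad\text{with equality on }[c_{j-1},c_j].\label{eq-env}
\end{align}

\emph{Theorem~\ref{th-equi}.} By the mean of a function that is invariant under doubling, we understand its integral with respect to $\lg z$ over one period. We first show that $\varphi_N$ has mean $\rho(N)$. On $[j,j+1]$, the minimizer $y$ is $j$ below $z_j=(\lg e)/Q^*_N(j)$ and $j+1$ above it. Direct integration over this interval gives
\begin{align}
\int\Bigl(\frac yz-1\Bigr)d\lg z=0,\qquad\int\lg\frac zy\,d\lg z=Q^*_N(j)\lg z_j-\frac{\lg^2(j+1)-\lg^2j}2.
\end{align}
The sum over $N\le j<2N$ is $\lg\lg e+H(Q^*_N)-\lg N-1/2=\rho(N)$.

The functions $u\mapsto\varphi_N(c2^u)$ are translates of one continuous periodic function. Therefore $\sum_sp_k(s)\varphi_N(cp_k(s))\to\rho(N)$ uniformly in $c$. Also $\max_sp_k(s)\to0$, since the limit distribution has no atom. Lemmas~\ref{lm-reduce} and \ref{lm-round}, with $N_s\equiv N$, now give $\limsup_k\RA(p_k,N)\le\rho(N)$.

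For the converse, take an irreducible AEDS with at most $N$ states and stationary distribution $Q$. From \eqref{eq-env}, $\min U_Q\le U_Q(Y_j)\le\gamma_j$ for every $j$, and hence
\begin{align}
U_Q(c)\ge\min U_Q+\min_jb(Y_j/c).\label{eq-min}
\end{align}
The integral of the last term over a grid cell of logarithmic width $u$ is
\begin{align}
J(u)=\min_{0\le a\le u}\Bigl[\int_0^ab(2^{-v})\,dv+\int_0^{u-a}b(2^v)\,dv\Bigr].
\end{align}
Both integrands are increasing, so $J$ is an infimal convolution of convex functions and is convex, with $J(0)=0$. By Lemma~\ref{lm-grid}, the mean of the last term of \eqref{eq-min} is at least its value for the grid $\Gamma_N$, which is $\rho(N)$. Since $U_Q$ has mean $\rho(1)$, we get $\min U_Q\le\rho(1)-\rho(N)$.

For $w=p_k\otimes Q$, we have $U_w(c)=\sum_xQ(x)U_{p_k}(cQ(x))\ge\min U_{p_k}$. Thus \eqref{eq-forestU} gives
\begin{align}
\RA(p_k,N)\ge\min U_{p_k}-\rho(1)+\rho(N).
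\end{align}
Finally, $\min U_{p_k}\to\rho(1)$ by the uniform convergence above.

\emph{Theorem~\ref{th-unif}.} For the uniform source, $U_w(c)=U_Q(c/M)=U_Q(\tau c)$. Use \eqref{eq-forestU} at $c=c_j/\tau$, and \eqref{eq-env} with index $i\in\{j,j+1\}$. This gives
\begin{align}
L-\lg M\ge b(Y_i/c_j)-b(\tau Y_i/c_j)=\lg\tau+(1-\tau)\frac{Y_i\lg e}{c_j},
\end{align}
that is, $L-k\ge(1-\tau)Y_i(\lg e)/c_j$. Multiply by $d_j/Y_i$, sum over $j$, and use \eqref{eq-sum}:
\begin{align}
(L-k)\sum_{j=1}^m\frac{d_j}{Y_j}\ge1-\tau,\qquad(L-k)\sum_{j=1}^m\frac{d_j}{Y_{j+1}}\ge1-\tau.
\end{align}
Lemma~\ref{lm-grid} with $J(u)=2^u-1$ shows that the first sum is at least $h_N^+$. With $J(u)=2^{-u}-1$, it shows that the second sum is at most $h_N^-$. The first inequality gives \eqref{eq-unif} for $\tau\ge1$, and the second gives it for $\tau<1$.

For equality, let $\mu=|M-2^k|$. If $\mu=0$, use a fixed-length code. Otherwise, in state $j$ let $j\mu$ symbols make the move specified below, and let the other $M-j\mu$ symbols stay at $j$ with $k$ bits. The assumption on $\tau$ ensures that $j\mu\le M$.
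\begin{itemize}
\item If $\tau<1$, the states are $N+1,\dots,2N$. The move is from $j$ to $j+1$ with $k$ bits, except that it is from $2N$ to $N+1$ with $k+1$ bits. The Kraft sum at every state is $(M-\mu)2^{-k}=1$.
\item If $\tau>1$, the states are $N,\dots,2N-1$. The move is from $j$ to $j-1$ with $k$ bits, except that it is from $N$ to $2N-1$ with $k-1$ bits. The Kraft sum at every state is $(M+\mu)2^{-k}=1$.
\end{itemize}
Hence prefix-free words with these lengths exist. Under $Q(j)=1/(jh)$, each move of the cycle has probability $\mu/(Mh)=|1-\tau|/h$. So $Q$ is stationary, and $L=k+(1-\tau)/h$.

\subsection{Proof of Theorem \ref{th-two}}\label{app-two}
By \eqref{eq-g}, it suffices to prove that $\RA(p,2)\le p_{\max}+b(\frac65\ln2)$. Take the two-state AEDS of Lemma~\ref{lm-reduce}, with root vector $Q$. Put $\Psi=-\Phi_Q$ on $\Gamma_2$, and interpolate linearly between consecutive points. Then $\Psi(2y)=\Psi(y)+1$ and $a:=\Psi(3)-\Psi(2)\in[0,1]$. For $A\in\{2,3\}$, \eqref{eq-key} gives $L\le\Psi(A)-\sum_sp(s)\Psi(y_s)$ whenever $y_s\in\Gamma_2$ and $\sum_sy_s\le A$.

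Let each $y_s$ range over a closed cell of $\Gamma_2$ containing $Ap(s)$, and maximize the affine function $\sum_sp(s)\Psi(y_s)$ subject to $\sum_sy_s\le A$. An optimal vertex has at most one coordinate outside $\Gamma_2$, and rounding it down costs at most $p_{\max}$. Hence
\begin{align}
L\le\Psi(A)-\sum_sp(s)\Psi(Ap(s))+p_{\max}.
\end{align}
Average this over $A=2,3$ with weights $\lambda,1-\lambda$. We get $L-H(p)\le p_{\max}+\max_{\tau>0}[\lg\tau-f(\tau)]$, where
\begin{align}
f(\tau)=\lambda[\Psi(2\tau)-\Psi(2)]+(1-\lambda)[\Psi(3\tau)-\Psi(3)].
\end{align}
Since $f(2\tau)=f(\tau)+1$, we may take $\tau\in[1,2]$. There $f$ is linear between the points $1,4/3,3/2,2$, with $f(1)=0$, $f(2)=1$, and
\begin{align}
f(4/3)=\tfrac23\lambda a+(1-\lambda)(1-a),\qquad f(3/2)=\lambda a+(1-\lambda)(1-\tfrac34a).
\end{align}
Choose $\lambda=3/5$ if $a\ge3/5$, and $\lambda=3/7$ otherwise. In both cases, $f(4/3)\ge2/5$ and $f(3/2)\ge4/7$. We bound $\lg\tau-f(\tau)$ on the three intervals, using $\max_{u>0}[\lg u-\beta(u-1)]=b(\beta\ln2)$.
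\begin{itemize}
\item On $[1,4/3]$, it is at most $\lg\tau-\frac65(\tau-1)\le b(\frac65\ln2)\approx0.02304$.
\item On $[3/2,2]$, it is at most $\lg\frac\tau2-\frac{12}7(\frac\tau2-1)\le b(\frac{12}7\ln2)\approx0.02275$.
\item On $[4/3,3/2]$, it is below $0.0151$ at both ends, and $\lg$ exceeds its chord by at most $\sigma(8)<0.0029$. So it is below $0.018$.
\end{itemize}
The first bound is the largest, which proves the theorem.

\end{document}
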